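# Sharp Separation Rates for Selecting a Growing Number of Clusters in Gaussian Regression with K-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** When regressions are fitted within clusters of the explanatory variables, the number of clusters is usually chosen by an information criterion. Ueki (2026) adds an exclusion step based on out-of-cluster prediction and proves consistency for a bounded number of clusters. We determine how far this approach can be improved when the number $K$ of clusters grows. We assume Gaussian linear models with known variance, a fixed dimension, a well-spread design, and a true partition that is among the K-means candidates. Let $\Delta$ be the smallest excess loss incurred by using the regression function of one true cluster in another. We construct designs on which no criterion with a nonrandom penalty, with or without a monotone exclusion step, is uniformly consistent unless $\Delta/K^{1/3}\to\infty$. This covers AIC, BIC and both of Ueki's procedures, with any choice of their thresholds. A penalty proportional to $K^{4/3}$ attains this rate. In contrast, a suitably tuned vote among selected out-of-cluster predictions has error probability at most $Ce^{-c\Delta}$, with constants free of $K$. In the worst case, no method improves the order of this exponent.

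*Key words and phrases:* Information criterion, K-means, lower bound, non-nested models, out-of-cluster prediction.

## 1. Introduction

This paper concerns the choice of the number of clusters when a sample is partitioned by its explanatory variables and a linear regression is fitted in each part. The usual tools are AIC (Akaike, 1973) and BIC (Schwarz, 1978), whose classical properties are described by Shao (1997). Both add a penalty to the total in-cluster loss.

Ueki (2026) observed that the fit from one cluster can also be tried on another. The resulting procedures discard candidates in which such a prediction succeeds, and then apply AIC. They are consistent when the number of candidates is fixed and the excess out-of-cluster losses dominate $\log n$. We ask how far this result can be improved, and whether out-of-cluster prediction can achieve anything that a well-chosen penalty cannot. With a bounded number of clusters there is little to gain, because a slowly diverging penalty already removes the logarithm.

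The answer changes when the number $K$ of clusters grows. We work with Gaussian errors of known variance, a fixed dimension and well-spread designs, and we assume that the true partition is a candidate. Let $\Delta$ be the separation between the true regression functions, measured by excess out-of-cluster loss. We prove that the worst-case threshold for penalized criteria with nonrandom penalties is exactly $\Delta\asymp K^{1/3}$, and that no monotone exclusion step lowers it. We then give a different use of out-of-cluster prediction that needs only $\Delta\to\infty$, which is optimal.

The exponent arises because K-means partitions are not nested. Adding one centre can move a fraction $\delta$ of every cluster. If neighbouring regression planes cross near their common boundary, this changes the expected residual sum of squares by only $O(K\delta^3\Delta)$, but adds noise of order $(K\delta)^{1/2}$. At $\delta=K^{-1/3}$ these quantities have orders $\Delta$ and $K^{1/3}$. We realize this situation with unique global minimizers of the K-means objective, and show that no worse situation can occur under our conditions.

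The closest earlier work on this mechanism concerns likelihood ratios of non-nested models. Vuong (1989) derived their normal limits. Sin and White (1996) showed that their fluctuations can call for large penalties under misspecification, and Liao and Shi (2020) treated models of growing dimension. In our setting one candidate is correct, and the fluctuations are governed by the geometry of the clustering. Cheung et al. (2016) and Li et al. (2022) select the number of groups when the partition is itself fitted to the responses, which is a different problem. The cubic cost of misplacing a change of slope is familiar from change-point analysis (Baranowski et al., 2019). Selection through pairwise tests is also classical (see Birgé, 2006). Our contribution to it is a choice of tests that incurs no loss from the number of clusters.

## 2. Methods

### 2.1 Regression with unsupervised clustering

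Let $x_1,\dots,x_n\in[0,1]^p$ be fixed, and let
$$y_i=\mu_i+\varepsilon_i,\qquad \varepsilon_1,\dots,\varepsilon_n\ \text{independent } N(0,1).$$
The dimension $p$ is fixed, and $m=p+1$. We identify sets of indices with the corresponding design points.

**Unsupervised clustering:** For $K=1,\dots,K_{\max}$ we have a partition $\mathfrak C^{(K)}=\{\mathcal C_1,\dots,\mathcal C_K\}$ computed from the design. The bound $K_{\max}$ may grow with $n$. A *K-means partition* is a global minimizer of the within-cluster sum of squares of the $x_i$.

**Regression model:** Let $V_K\subset\mathbb R^n$ consist of the vectors that are affine in $x_i$ on each cluster of $\mathfrak C^{(K)}$. Let $P_K$ be the orthogonal projection onto $V_K$, and put $\mathrm{RSS}(K)=\|y-P_Ky\|^2$. Write $\|f\|_S^2=\sum_{i\in S}f(x_i)^2$, and let $\hat f_S$ be the least squares affine fit on $S$. The excess loss on $S$ of the fit from $T$ is
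$$Q(S,T)=\sum_{i\in S}\{y_i-\hat f_T(x_i)\}^2-\sum_{i\in S}\{y_i-\hat f_S(x_i)\}^2=\|\hat f_S-\hat f_T\|_S^2 .$$

**Separation:** Let $\Theta_K(\Delta)$ be the set of $\mu\in V_K$ whose affine pieces $f_1,\dots,f_K$ satisfy
$$\|f_k-f_l\|_{\mathcal C_k}^2\ge\Delta\qquad\text{for all }k\ne l .$$
Up to a factor of two, the left side is the quantity that Ueki (2026) compares with $\log|\mathcal C_k|$. The worst-case error probability of a selector $\widehat K$ is
$$R_K(\widehat K,\Delta)=\sup_{\mu\in\Theta_K(\Delta)}P_\mu(\widehat K\ne K).$$

### 2.2 Selection of the number of clusters

**AIC and BIC:** These minimize $\mathrm{RSS}(K)+2mK$ and $\mathrm{RSS}(K)+mK\log n$, respectively.

**Exclusion procedures:** For a candidate partition, put $Q_{kl}=Q(\mathcal C_k,\mathcal C_l)$. Ueki's AICex1 discards the candidate if $Q_{kl}<m\log|\mathcal C_k|$ for some $k\ne l$. AICex2 discards it if this inequality holds for both orderings of some pair. AIC is then minimized over the remaining candidates.

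**Screened criteria:** We consider all retunings of this scheme together. For each $K$, choose a real number $\mathrm{pen}(K)$ and a Borel set $\mathcal U_K$ of arrays that is closed under increasing any entry. These may depend on anything except the responses. Candidate $K\ge2$ is retained if $(Q_{kl})_{k\ne l}\in\mathcal U_K$, and $K=1$ is always retained. A *screened criterion* minimizes $\mathrm{RSS}(K)+\mathrm{pen}(K)$ over the retained candidates.

The class contains the four methods above. It also contains exclusion followed by the unpenalized likelihood, a variant suggested by Ueki (2026).

### 2.3 Targeted out-of-cluster prediction

The exclusion procedures inspect every pair of clusters within a candidate. We instead use a competing candidate to decide which pairs to inspect.

**Choice of pairs:** Fix $K<L$. The *parent* of a cluster of $\mathfrak C^{(L)}$ is the cluster of $\mathfrak C^{(K)}$ containing the largest number of its points. Its *core* is its intersection with its parent. Two cores with the same parent are *siblings*.

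Let $J$ be the largest odd integer not exceeding $\lceil (L-K)/4\rceil$. Choose $J$ pairs successively, each time taking two unused siblings whose union has the smallest diameter. Before each choice, more than $(L+K)/2>K$ cores are unused, so such a pair exists. Ties and the order within a pair are settled without using the responses.

If $K$ is true, siblings share a regression function. If $L$ is true, they have different regression functions.

**Voting procedure:** Fix $t>0$. A chosen pair $(S,T)$ votes for $L$ if $Q(S,T)>t$, and for $K$ otherwise. The candidate with fewer votes is excluded. After this has been done for all $K<L$, at most one candidate remains. Call it $\widehat K_t^{\rm vote}$, and set $\widehat K_t^{\rm vote}=1$ if none remains.

### 2.4 Theoretical study

We use two conditions, in which $A\ge1$ is a constant.

**(C1)** There are numbers $\rho_n\ge0$ with $\rho_nK_{\max}^{1/3}\to0$ such that every ball $B$ of radius $h\ge K_{\max}^{-1/p}$ has the following properties.

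- (a) For every $v>0$, the intersection of $B$ with any slab of width $vh$ contains at most $Anh^p(v+\rho_n)$ design points.
- (b) If $h\le1$ and $B$ is centred at a design point, then $B$ contains at least $nh^p/A$ design points.

**(C2)** For every $K\le K_{\max}$, each cluster of $\mathfrak C^{(K)}$ has diameter at most $AK^{-1/p}$ and contains at least $n/(AK)$ points.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and $A$ and may change between occurrences. All statements are for sufficiently large $n$. Proofs are given in the Appendix.

**Proposition 1.** *Under (C1), K-means partitions satisfy (C2), with $A$ replaced by a constant depending only on $p$ and $A$.*

**Remark 1.** Suppose the design is sampled independently from a density on $[0,1]^p$ bounded away from zero and infinity. Intersections of a ball and a slab form a Vapnik–Chervonenkis class. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), with probability tending to one every such set $E$ contains between $nP(E)/2-O(\log n)$ and $2nP(E)+O(\log n)$ points. Hence (C1) holds with $\rho_n=K_{\max}(\log n)/n$, provided $K_{\max}=o\{(n/\log n)^{3/4}\}$.

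**Lower bounds:** Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *For every $p\ge1$ there is a sequence of designs satisfying (C1), with $n\to\infty$, $K_{\max}=K_*+1$ and $K_*\sim n^{3/(p+4)}$, whose K-means partitions into $K_*$ and $K_*+1$ clusters are unique. Take K-means partitions as the candidates, and write $R=\max(R_{K_*},R_{K_*+1})$.*

*(i) For every fixed $b>0$ and every sequence of screened criteria,*
$$\liminf R(\widehat K,\,bK_*^{1/3})\ge\Phi(-Cb).$$
*In particular, $\liminf R(\widehat K,\Delta)\ge1/2$ if $\Delta=o(K_*^{1/3})$.*

*(ii) Every selector satisfies $R(\widehat K,\Delta)\ge\Phi(-C\Delta^{1/2})$ for all $\Delta>0$.*

Thus BIC, AICex1 and AICex2 can fail asymptotically at least half of the time, even when the separation is a positive power of $n$.

**The optimal penalty:** The rate in Theorem 1(i) is attained without any exclusion step.

**Theorem 2.** *Assume (C1) and (C2). Let $\widehat K_\lambda$ minimize $\mathrm{RSS}(K)+\lambda K^{4/3}$, where $\lambda\ge2m$. For every $K_0\le K_{\max}$ and $\Delta\ge C\lambda K_0^{1/3}$,*
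$$R_{K_0}(\widehat K_\lambda,\Delta)\le C\exp\{-c\min(\lambda^2,\lambda K_0^{1/3})\}.$$

On the designs of Theorem 1, with $\Delta=bK_*^{1/3}$ and $b$ large, the best limiting error of a screened criterion therefore lies between $e^{-Cb^2}$ and $e^{-cb^2}$.

**The voting procedure:** Targeted out-of-cluster prediction removes the dependence on the number of clusters.

**Theorem 3.** *Assume (C1) and (C2). For every $K_0\le K_{\max}$, $t>0$ and $\Delta\ge Ct$,*
$$R_{K_0}(\widehat K^{\rm vote}_t,\Delta)\le Ce^{-ct}.$$

Any choice with $t\to\infty$ and $t=o(\Delta)$ is consistent. Taking $t$ to be a small multiple of $\Delta$ gives the bound $Ce^{-c\Delta}$. By Theorem 1(ii), the order of this exponent is optimal.

## 3. A K-means example

We now describe the designs in Theorem 1. Let $s\to\infty$ through the integers, and put
$$N=s^{3p},\qquad \delta=s^{-p}=N^{-1/3},\qquad u=s^{p+1},\qquad q=u^p .$$
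Let $\eta>0$ be a sufficiently small constant depending only on $p$.

**Explanatory variables:** A *block* is a $u\times\dots\times u$ grid with spacing $\eta/u$. It has $q$ points and side less than $\eta$. A *sliver* is a grid with the same spacing that has $s$ points in one coordinate direction, called its normal, and $u$ points in the others. It has $\delta q$ points and thickness less than $\eta\delta$.

List the points of $\{1,\dots,s^3\}\times\{0,\dots,s^3-1\}^{p-1}$ along a path $z_1,\dots,z_N$ with unit steps, starting at the first coordinate vector $z_1=e_1$. The design consists of

- lattice blocks $Z_k$ centred at $z_k$, for $1\le k\le N$;
- four end blocks $E_1,\dots,E_4$ centred at $-\frac54e_1,\ -\frac34e_1,\ -\frac12e_1,\ 0$;
- slivers $S_k$ centred at $z_k+(\frac12-N^{-2})(z_{k+1}-z_k)$ with normal $z_{k+1}-z_k$, for $1\le k<N$;
- a sliver $S_0$ centred at $\frac7{16}e_1$ with normal $e_1$.

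A translation and a dilation by $1/(s^3+3)$ place the design in $[0,1]^p$. Neither affects K-means partitions or affine fits, so we keep the original coordinates. Put $K_*=N+2$. Since $n\sim qN=s^{p(p+4)}$, we have $K_*\sim n^{3/(p+4)}$.

**K-means partitions:** One additional centre changes the assignment of every sliver.

**Lemma 1.** *The rescaled design satisfies (C1) with $K_{\max}=K_*+1$. Its unique K-means partitions into $K_*$ and $K_*+1$ clusters are*
$$\mathfrak C^{(K_*)}=\{E_1\cup E_2,\ E_3\cup E_4,\ Z_1\cup S_0,\ \dots,\ Z_N\cup S_{N-1}\},$$
$$\mathfrak C^{(K_*+1)}=\{E_1,\ E_2\cup E_3,\ E_4\cup S_0,\ Z_1\cup S_1,\ \dots,\ Z_{N-1}\cup S_{N-1},\ Z_N\}.$$

**Regression functions:** The *nominal centre* $\zeta_k$ of a cluster is the average of the centres of its blocks. Within either partition, $d_{kl}=|\zeta_k-\zeta_l|\ge5/8$ for $k\ne l$. We use tangent planes of a paraboloid, as in the lifting of Voronoi diagrams (Edelsbrunner and Seidel, 1986):
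$$g_\zeta(x)=2\langle\zeta,x\rangle-|\zeta|^2=|x|^2-|x-\zeta|^2 .$$
For $a>0$ and $j\in\{0,1\}$, let $\mu^{(j)}$ equal $ag_{\zeta_k}$ on the $k$th cluster of $\mathfrak C^{(K_*+j)}$. Put $\Gamma=a^2q$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma 2.** *There are positive constants $c_0$ and $c_1\le c_2$, depending only on $p$, such that the following hold.*

*(a) $\mu^{(j)}\in\Theta_{K_*+j}(c_0\Gamma)$ for $j=0,1$, and $\|\mu^{(0)}-\mu^{(1)}\|^2\le C\Gamma$.*

*(b) $\|P_{K_*+1}-P_{K_*}\|_F^2\ge cK_*^{2/3}$.*

*(c) Suppose $\Gamma/\log N\to\infty$. Under either mean and for either partition, with probability tending to one,*
$$c_1\Gamma d_{kl}^4\le Q_{kl}\le c_2\Gamma d_{kl}^4\qquad\text{for all }k\ne l.$$

By (c), the wrong partition appears as well separated as the right one, up to a constant factor. By (a) and (b), the difference of their residual sums of squares has a signal of order at most $\Gamma$ and noise of order at least $K_*^{1/3}$.

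## 4. Discussion

The results support Ueki's view that out-of-cluster prediction is useful beyond the total in-cluster loss. Under (C1) and (C2), it lowers the worst-case separation threshold from $K^{1/3}$ to a constant. Monotone screening of individual candidates cannot deliver this gain. The voting procedure obtains it by comparing two candidates only at a few places where one of them must be wrong.

The lower bound is a worst-case statement over designs, and it does not cover cross-validation or penalties estimated from the responses. We have not optimized constants, and we do not treat unknown variances, growing dimension or a true partition outside the candidates. The voting argument itself is not specific to Gaussian regression. Inequality (A.6) below applies to any model with independent responses once the error probability of a single two-sample comparison is bounded.

## Appendix

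### A.1 Proof of Proposition 1

We adapt the centre-exchange argument used for optimal quantizers (Gruber, 2004). The case $K=1$ is trivial. Let $K\ge2$ and $h=K^{-1/p}$, and denote the centroids and cluster sizes by $\bar x_k$ and $n_k$. Each point belongs to a cluster with a nearest centroid.

For a design point $w$, let $r(w)$ be its distance to the nearest centroid, and let $\nu(w)$ count the design points within $r(w)/4$ of $w$. Fix $k\ne l$. Reassign all of $\mathcal C_k$ to the centre $\bar x_l$, and then assign those $\nu(w)$ points to a new centre $w$. The first step costs $n_k|\bar x_k-\bar x_l|^2$. The second saves at least $\{(3/4)^2-(1/4)^2\}r(w)^2$ per point. At most $K$ centres are in use, so optimality gives
$$n_k|\bar x_k-\bar x_l|^2\ge\nu(w)r(w)^2/2 .\tag{A.1}$$

At least $K/2$ clusters have $n_k\le2n/K$. If $K\ge4$, two of their centroids are within $Ch$ of each other, by the pigeonhole principle. Thus the left side of (A.1) is at most $Cnh^{p+2}$ for some pair, and this is trivially true for $K<4$. If $r(w)\ge4h$, then (C1b) gives $\nu(w)\ge cnr(w)^p$. Therefore $r(w)\le Ch$ for all $w$. This proves the diameter bound, and (C1a) then gives $n_k\le Cnh^p$.

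By (C1a), for a small constant $v$ the balls of radius $vh$ about the centroids together contain at most $n/2$ points. Cover $[0,1]^p$ by $CK$ cubes of diameter $vh/4$. One cube contains at least $cn/K$ of the remaining points. Taking $w$ among these in (A.1) yields
$$n_k|\bar x_k-\bar x_l|^2\ge cnh^{p+2}\qquad\text{for all }k\ne l.$$

Finally, fix $k$ and a large constant $M$. If $Mh\le1$, the ball of radius $Mh$ about a point of $\mathcal C_k$ contains more than $n_k$ points by (C1b), so it meets another cluster $\mathcal C_l$. If $Mh>1$, take any $l\ne k$. In both cases $|\bar x_k-\bar x_l|\le Ch$, and hence $n_k\ge cn/K$. ∎

### A.2 Proof of Lemma 1

In the original coordinates, the radii in (C1) satisfy $h\ge1$, and $n/(s^3+3)^p\sim q$. The design points are $\eta/u$-separated. By comparing volumes, the intersection of a ball of radius $h$ with a slab of width $vh$ contains at most $Cqh^p(v+1/u)$ points. A ball of radius $h\in[1,s^3+3]$ about a design point contains at least $ch^p$ whole blocks. Since $K_{\max}^{1/3}/u\to0$, (C1) holds with $\rho_n=1/u$.

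In the rest of this proof, constants do not depend on $\eta$. Give every point mass $1/q$, and let $W$ be the weighted within-cluster sum of squares. For $\gamma\in\{1/3,1/8\}$, take a minimizer of $W(\mathfrak C)+\gamma|\mathfrak C|$ over partitions of all sizes. We show that it must be the first stated partition if $\gamma=1/3$, and the second if $\gamma=1/8$. Each is then the unique minimizer of $W$ among partitions of its size.

Merging sets with masses $\alpha,\alpha'$ and centroids $w,w'$ increases $W$ by $\alpha\alpha'|w-w'|^2/(\alpha+\alpha')$. At the minimizer, every merger costs at least $\gamma$, every split saves at most $\gamma$, and every point belongs to a cluster with a nearest centroid.

*Step 1: no block is divided.* Each block centre has a centroid within distance 1, since otherwise making the block a new cluster would save at least $1-O(\eta)>\gamma$. Hence every point is within distance 2 of its own centroid, and every cluster has mass at most $C$. The bound on mergers now shows that centroids are $c$-separated. Consequently, at most $C$ clusters meet any block.

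We use an exchange argument of the kind studied by Telgarsky and Vattani (2010). Consider two clusters with centroids $w,w'$, and let the second have mass $M'$. Let $T$ be a subset of the first, with mass $\alpha>0$ and centroid $\bar x_T$. Removing $T$ from its cluster saves at least $\alpha|\bar x_T-w|^2$. Moving it to the second cluster cannot decrease $W$, so
$$\frac{M'}{M'+\alpha}|\bar x_T-w'|^2\ge|\bar x_T-w|^2 .$$
In particular $|\bar x_T-w'|\ge|w-w'|/2\ge c$, and therefore $|\bar x_T-w'|^2-|\bar x_T-w|^2\ge c\alpha$. Adding the corresponding inequality for a subset $T'$ of the second cluster, with mass $\alpha'>0$, gives
$$\langle\bar x_T-\bar x_{T'},\,w-w'\rangle\ge c(\alpha+\alpha').\tag{A.2}$$
If a block were divided, we could take its largest part as $T$ and another part as $T'$. The left side would be at most $C\eta$ and the right side at least $c$. This is impossible for small $\eta$.

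*Step 2: the grouping of the blocks.* A cluster containing no block has mass $O(\delta)$. It could be merged with the cluster of a nearby block at cost $O(\delta)<\gamma$, so there is no such cluster.

Suppose a cluster contains a lattice block and another block. Its blocks can be divided into two groups whose centres are separated by a gap of at least 1 in some coordinate. Splitting accordingly saves at least $1/2-O(\delta)>\gamma$. Thus every lattice block is the only block in its cluster.

The clusters containing end blocks have total sliver mass $O(\delta)$. Up to a fixed constant and an error $O(\delta)$, their cost is that of four unit masses at $-\frac54,-\frac34,-\frac12,0$. These costs are as follows.

| Number of groups | Best grouping | Its cost | Next smallest cost |
|---|---|---|---|
| 1 | $\{1,2,3,4\}$ | $13/16$ | none |
| 2 | $\{1,2\},\{3,4\}$ | $1/4$ | $7/24$ |
| 3 | $\{1\},\{2,3\},\{4\}$ | $1/32$ | $1/8$ |
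| 4 | singletons | $0$ | none |

After adding $\gamma$ per group, the second row is the unique optimum for $\gamma=1/3$, and the third row is the unique optimum for $\gamma=1/8$. For large $s$, the end blocks are grouped accordingly.

*Step 3: no sliver is divided.* Every centroid is now within $O(\delta)$ of its nominal centre. By the nearest-centroid property, $S_0$ goes entirely with $Z_1$ if $\gamma=1/3$, and entirely with $E_4$ if $\gamma=1/8$. Likewise, for $k\ge1$ each point of $S_k$ goes with $Z_k$ or $Z_{k+1}$.

If $S_k$ were divided, apply (A.2) to its two parts. The vector $w-w'$ is within $O(\delta)$ of a unit normal of the sliver, so the left side is at most $C\eta\delta$. The right side is $c\delta$, a contradiction for small $\eta$.

*Step 4: the assignment of the slivers.* The internal sums of squares of blocks and slivers are now fixed, so we may treat them as point masses. Attaching one sliver at offset $v$ to a lattice block costs $\delta|v|^2/(1+\delta)$. Attaching two slivers at offsets $v,v'$ costs
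$$\delta(|v|^2+|v'|^2)-\frac{\delta^2|v+v'|^2}{1+2\delta}.$$
Since $\langle v,v'\rangle\le0$, this exceeds the sum of the two single costs by at least $c\delta^3$. The single cost of $S_k$ is larger at $Z_{k+1}$ than at $Z_k$, by $2N^{-2}\delta/(1+\delta)$. These differences sum to at most $2\delta/N=2\delta^4$.

If $\gamma=1/8$, attaching every $S_k$, $k\ge1$, to $Z_k$ uniquely minimizes the single costs and gives no block two slivers. It is therefore the unique optimum. If $\gamma=1/3$, then $Z_1$ already has $S_0$. The only assignment that gives no block two slivers attaches every $S_k$ to $Z_{k+1}$. It is the unique optimum because $2\delta^4<c\delta^3$. ∎

### A.3 Proof of Lemma 2

Let $S$ be a cluster of either partition, or one of the blocks of that cluster, and let $\zeta$ be the nominal centre of the cluster. With $\eta$ fixed, every affine $f$ satisfies
$$cq\{f(\zeta)^2+|\nabla f|^2\}\le\|f\|_S^2\le Cq\{f(\zeta)^2+|\nabla f|^2\}.\tag{A.3}$$

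(a) The gradients of $ag_{\zeta_k}$ and $ag_{\zeta_l}$ are at distance $2ad_{kl}\ge a$, so (A.3) gives the separation. The two means agree on the lattice blocks and differ by $O(a)$ on the end blocks and $S_0$. On $S_k$, $k\ge1$, their difference is
$$2a\langle z_{k+1}-z_k,\ x-(z_k+z_{k+1})/2\rangle=O(a\delta).$$
Their squared distance is thus at most $Ca^2q(1+N\delta^3)\le C\Gamma$.

(b) For $1\le k<N$, let $v_k$ be the indicator of $Z_k\cup S_k$, scaled to unit length. These vectors are orthonormal in $V_{K_*+1}$. By (A.3), every affine $f$ satisfies $\|f\|_{S_k}^2\le C\delta\|f\|_{Z_{k+1}}^2\le\|f\|_{Z_{k+1}}^2$. Considering only the cluster $Z_{k+1}\cup S_k$, we obtain
$$\|(I-P_{K_*})v_k\|^2\ge\frac1{2q}\min_f\{\|f\|_{Z_{k+1}}^2+\|1-f\|_{S_k}^2\}\ge\frac1{2q}\cdot\frac{\delta q}2 .$$
Summing over $k$ gives $\|P_{K_*+1}-P_{K_*}\|_F^2\ge(N-1)\delta/4$.

(c) Write $\hat f_{\mathcal C_k}=a(g_{\zeta_k}+r_k)$. The noise component of each fit has a $\chi^2_m$ squared norm, and the largest of these is $O_P(\log N)$. By (A.3), noise contributes $o_P(1)$ to $r_k(\zeta_k)$ and $\nabla r_k$, uniformly in $k$. A discrepancy of size $O(a)$ in the mean on a sliver contributes $O(\delta^{1/2})$. Hence $|r_k(\zeta_k)|+|\nabla r_k|$ is uniformly $o_P(1)$ on the lattice clusters, and is at most $C+o_P(1)$ on the end clusters.

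On the end clusters, $\nabla\hat f_{\mathcal C_k}/(2a)$ equals $e_1$ times the following numbers, up to $O(\eta^2)+o_P(1)$.

| Partition | Under $\mu^{(0)}$ | Under $\mu^{(1)}$ |
|---|---|---|
| $\mathfrak C^{(K_*)}$ | $-1,\ -1/4$ | $-65/64,\ -15/64$ |
| $\mathfrak C^{(K_*+1)}$ | $-1,\ -5/8,\ -1/4$ | $-5/4,\ -5/8,\ 0$ |

Indeed, on the end blocks both means depend only on the first coordinate. For a cluster of two blocks, the noiseless least squares slope is the slope of the chord between the block centres, up to $O(a\eta^2)$.

For small $\eta$, with probability tending to one, all the vectors $\nabla\hat f_{\mathcal C_k}/(2a)$ within a partition are therefore at least $1/4$ apart. Then (A.3) gives $Q_{kl}\ge c\Gamma$. Moreover, for $x\in\mathcal C_k$,
$$\frac{\hat f_{\mathcal C_k}(x)-\hat f_{\mathcal C_l}(x)}a=|x-\zeta_l|^2-|x-\zeta_k|^2+r_k(x)-r_l(x)=d_{kl}^2+O(d_{kl}).$$
This proves the upper bound for all pairs, and the lower bound when $d_{kl}$ exceeds a large constant. The inequality $Q_{kl}\ge c\Gamma$ covers the remaining pairs. ∎

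### A.4 Proof of Theorem 1

Take the designs of Section 3, and put $\Gamma_0=\Delta/c_0$. For (ii), use the two means with $\Gamma=\Gamma_0$. By the Neyman–Pearson lemma, every test between them has maximal error probability at least $\Phi(-\|\mu^{(0)}-\mu^{(1)}\|/2)$. Lemma 2(a) gives the claim.

For (i), let $\Delta=bK_*^{1/3}$, so that Lemma 2(c) applies. Let $U^{(j)}$ be the nonrandom array $(c_2\Gamma_0d_{kl}^4)_{k\ne l}$ of the partition $\mathfrak C^{(K_*+j)}$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $U^{(j)}\notin\mathcal U_{K_*+j}$ for some $j$. Take the mean $\mu^{(j)}$ with $\Gamma=\Gamma_0$. With probability tending to one, the array of the true partition is entrywise at most $U^{(j)}$. By monotonicity the true partition is discarded, so $R\to1$.

Otherwise both arrays belong to their respective sets. Take $\Gamma=c_2\Gamma_0/c_1$. Both means have separation at least $\Delta$, and under either of them both candidates are retained with probability tending to one. Put
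$$H=P_{K_*+1}-P_{K_*},\qquad G=y^THy,\qquad \tau=\mathrm{pen}(K_*+1)-\mathrm{pen}(K_*).$$
When both are retained, a correct selection requires $G\le\tau$ under $\mu^{(0)}$, and $G\ge\tau$ under $\mu^{(1)}$.

For either mean $\mu$, the norm $\|H\mu\|$ is the distance from $\mu$ to the other model. Lemma 2(a) thus gives $|\mu^TH\mu|=\|H\mu\|^2\le C\Delta$. By Lemma 2(b), $\sigma=\sqrt2\|H\|_F\ge cK_*^{1/3}$. In the decomposition
$$G=\varepsilon^TH\varepsilon+2\mu^TH\varepsilon+\mu^TH\mu,$$
the second term is $o_P(\sigma)$ and the third has absolute value at most $Cb\sigma$. The eigenvalues of $H$ lie in $[-1,1]$ and $\sigma\to\infty$. Lyapunov's theorem shows that $(\varepsilon^TH\varepsilon-\operatorname{tr}H)/\sigma$ converges in law to $N(0,1)$.

With $\omega=(\tau-\operatorname{tr}H)/\sigma$, the two error probabilities are therefore at least $\Phi(-\omega-Cb)-o(1)$ and $\Phi(\omega-Cb)-o(1)$. The larger is at least $\Phi(-Cb)-o(1)$. The last assertion of (i) follows by letting $b\downarrow0$, since $R$ is nonincreasing in $\Delta$. ∎

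### A.5 Lemmas for the upper bounds

Assume (C1) and (C2). For fixed $M\ge1$, a ball of radius $MK^{-1/p}$ contains at most $Cn/K$ points. Applying this to a larger concentric ball and using (C2), we see that it meets at most $C$ clusters of $\mathfrak C^{(K)}$. Constants may depend on $M$, which in each application depends only on $p$ and $A$. Write $|f|_B=\sup_B|f|$.

**Lemma 3.** *Let $S$ be a set of $en/K$ design points in a ball $B$ of radius $MK^{-1/p}$, where $K\le K_{\max}$ and $e\ge C\rho_n$. Every affine $f$ satisfies*
$$ce^3(n/K)|f|_B^2\le\|f\|_S^2\le C(n/K)|f|_B^2 .$$

*Proof.* The upper bound holds because $e\le C$. For the lower bound, let $f\ne0$, let $h$ be the radius of $B$, and let $v\le1/2$. If the set $\{x\in B:|f(x)|\le v|f|_B\}$ is nonempty, then $|\nabla f|\ge|f|_B/(4h)$, so the set lies in a slab of width $8vh$. By (C1a), it contains at most $AM^p(n/K)(8v+\rho_n)$ points. For $v=ce$, this is at most $|S|/2$. The other points of $S$ give the bound. ∎

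For large $n$, the condition on $e$ holds whenever $e\ge cK^{-1/3}$. In particular, all cluster fits are unique and $\dim V_K=mK$.

Now let $\mu\in\Theta_{K_0}(\Delta)$, with clusters $\mathcal C_k$ and affine pieces $f_k$. Suppose two distinct clusters $\mathcal C_k,\mathcal C_l$ lie in a ball $B$ of radius $MK_0^{-1/p}$. Let $S\subset\mathcal C_k$ and $T\subset\mathcal C_l$ each have at least $en/K_0$ points, where $e\ge cK_0^{-1/3}$. For every affine $g$, Lemma 3 and the triangle inequality give
$$\|f_k-g\|_S^2+\|f_l-g\|_T^2\ge ce^3(n/K_0)|f_k-f_l|_B^2\ge ce^3\Delta .\tag{A.4}$$

**Lemma 4.** *For $K<L$, every core has at least $cn/L$ points, and the union of every chosen pair has diameter at most $CL^{-1/p}$.*

*Proof.* A cluster of $\mathfrak C^{(L)}$ meets at most $C$ clusters of $\mathfrak C^{(K)}$, which proves the first claim.

Enclose each parent in a cube of side $AK^{-1/p}$. Cut this cube into $r^p$ equal subcubes, where $r=\lfloor\{(L+K)/(2K)\}^{1/p}\rfloor\ge1$. In total there are at most $(L+K)/2$ subcubes, each of side at most $4AL^{-1/p}$. Assign each core to a subcube of its parent that it meets. Before every choice more than $(L+K)/2$ cores are unused, so two of them are assigned to the same subcube. They are siblings whose union has diameter at most $CL^{-1/p}$. The chosen pair has no larger diameter. ∎

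The next lemma shows that a candidate can differ greatly from the true model only if it has a large bias.

**Lemma 5.** *Let $\mu\in\Theta_{K_0}(\Delta)$ and $\beta_K=\|(I-P_K)\mu\|^2$. Then $\beta_K\ge c\Delta(K_0-K)$ for $K<K_0$. For every $K\le K_{\max}$,*
$$\|P_K-P_{K_0}\|_F^2\le C\{|K-K_0|+K_0^{2/3}(1+\beta_K/\Delta)^{1/3}\}.\tag{A.5}$$

*Proof.* For $K<K_0$, take the pairs chosen for the comparison of $K$ and $K_0$. They are disjoint, and there are at least $(K_0-K)/8$ of them. On each pair, $P_K\mu$ is a single affine function. By Lemma 4 and (A.4), each pair contributes at least $c\Delta$ to $\beta_K$.

If $K\notin[K_0/2,2K_0]$, the left side of (A.5) is at most $m(K+K_0)\le3m|K-K_0|$. Assume therefore that $K\in[K_0/2,2K_0]$. Each $\mathcal D\in\mathfrak C^{(K)}$ then meets at most $C$ true clusters, all lying in one ball $B_{\mathcal D}$ of radius $CK_0^{-1/p}$. Let $\mathcal C_{k(\mathcal D)}$ have the largest intersection with $\mathcal D$, and put
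$$e_{\mathcal D}=|\mathcal D\setminus\mathcal C_{k(\mathcal D)}|\,K_0/n .$$
If $e_{\mathcal D}\ge K_0^{-1/3}$, the two largest intersections each have at least $ce_{\mathcal D}n/K_0$ points. By (A.4), $\mathcal D$ then contributes at least $ce_{\mathcal D}^3\Delta$ to $\beta_K$. The remaining $e_{\mathcal D}$ sum to at most $2K_0^{2/3}$. Hölder's inequality now gives
$$\sum_{\mathcal D}e_{\mathcal D}\le2K_0^{2/3}+CK_0^{2/3}(\beta_K/\Delta)^{1/3}.$$

Choose an orthonormal basis of $V_{K_0}$ consisting of $m$ vectors $\phi1_{\mathcal C_k}$ for each $k$, with $\phi$ affine. Approximate each such vector by $\phi1_{U_k}\in V_K$, where $U_k$ is the union of the $\mathcal D$ with $k(\mathcal D)=k$.

A point of $\mathcal D\cap\mathcal C_l$ produces an error only if $l\ne k(\mathcal D)$, and then only for the $2m$ basis vectors with $k\in\{l,k(\mathcal D)\}$. For these vectors, Lemma 3 gives $|\phi|_{B_{\mathcal D}}^2\le CK_0/n$. Summing the squared errors yields $\|(I-P_K)P_{K_0}\|_F^2\le C\sum_{\mathcal D}e_{\mathcal D}$. The identity
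$$\|P_K-P_{K_0}\|_F^2=m(K-K_0)+2\|(I-P_K)P_{K_0}\|_F^2$$
completes the proof. ∎

### A.6 Proof of Theorem 2

Fix $\mu\in\Theta_{K_0}(\Delta)$ and $K\ne K_0$. Put
$$j=|K-K_0|,\quad\kappa=K_0^{1/3},\quad H=P_K-P_{K_0},\quad G=y^THy,\quad d=(\beta_K+\lambda\kappa j)/2 .$$
Then $EG=m(K-K_0)-\beta_K$ and $\|H\mu\|^2=\beta_K$.

Selection of $K$ requires $G\ge\lambda(K^{4/3}-K_0^{4/3})$, which implies $G-EG\ge d$. For $K>K_0$, this follows from $K^{4/3}-K_0^{4/3}\ge\kappa j$ and $\lambda\ge2m$. For $K<K_0$, it follows from $K_0^{4/3}-K^{4/3}\le4\kappa j/3$ and $\beta_K\ge4\lambda\kappa j$. The last inequality holds by Lemma 5 and the assumption on $\Delta$.

We use the standard moment calculation for Gaussian quadratic forms (see Laurent and Massart, 2000). For $\xi\sim N(0,1)$, $|h|\le1$, real $w$ and $0\le\theta\le1/4$,
$$\log Ee^{\theta\{h(\xi^2-1)+2w\xi\}}=-\theta h-\tfrac12\log(1-2\theta h)+\frac{2\theta^2w^2}{1-2\theta h}\le4\theta^2(h^2+w^2).$$
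Diagonalize $H$, put $v=\|H\|_F^2+\beta_K$, and take $\theta=d/(8v+4d)$. Markov's inequality gives
$$P(G-EG\ge d)\le\exp\{-d^2/(16v+8d)\}.$$

Since $\Delta\ge\lambda\kappa$, both $j$ and $1+\beta_K/\Delta$ are at most $2d/(\lambda\kappa)$. Hence (A.5) gives $v\le Cd(\kappa/\lambda+1)$. As $d\ge\lambda\kappa j/2$, the probability of selecting $K$ is at most $\exp\{-cj\min(\lambda^2,\lambda\kappa)\}$. Each $j\ge1$ corresponds to at most two candidates, and summing over $j$ proves the theorem. ∎

### A.7 Proof of Theorem 3

Fix $\mu\in\Theta_{K_0}(\Delta)$, and consider a chosen pair $(S,T)$ in a comparison involving $K_0$. Each core lies in a single true cluster. Write $\hat f_S=f_S+\xi_S$ and $\hat f_T=f_T+\xi_T$, where $f_S$ and $f_T$ are the true affine functions. Both $\|\xi_S\|_S^2$ and $\|\xi_T\|_T^2$ are $\chi^2_m$. Lemmas 3 and 4 give $\|\xi_T\|_S\le C\|\xi_T\|_T$, so
$$P(\|\xi_S-\xi_T\|_S^2\ge t)\le\pi,\qquad\text{where }\pi=Ce^{-ct}.$$

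If $K_0$ is the smaller candidate, then $f_S=f_T$. If it is the larger, (A.4) with $g=f_T$ gives $\|f_S-f_T\|_S^2\ge c\Delta\ge4t$. In either case, a vote against $K_0$ requires $\|\xi_S-\xi_T\|_S^2\ge t$, and so has probability at most $\pi$.

Within one comparison the pairs are disjoint and depend only on the design. Their votes are therefore independent. If $J=2r+1$, the probability that $K_0$ loses the comparison is at most
$$\binom{2r+1}{r+1}\pi^{r+1}\le\pi(4\pi)^r .$$
Each value of $r$ arises for eight values of $|K-K_0|$, and hence for at most sixteen competitors. If $K_0$ wins all its comparisons, it is selected. For $\pi\le1/8$ we conclude that
$$P_\mu(\widehat K_t^{\rm vote}\ne K_0)\le16\pi\sum_{r\ge0}(4\pi)^r\le32\pi .\tag{A.6}$$
The bound $32\pi$ is trivial for $\pi>1/8$. ∎
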